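# Killed Bellman Diffusion: Learning Score-Based Models from One-Step Transitions in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based generative models (SGMs) are natural candidates for representing high-dimensional return distributions in reinforcement learning. Li et al. (2024) argued that their nonlinearity conflicts with the Bellman equation. We prove that the conflict is real and that it can be removed. First, bootstrapped score matching is unstable even on-policy, with linear features that represent the true model exactly. Second, we introduce *Killed Bellman Diffusion*, which lets the sampler kill its own paths during training. The path log-likelihood then becomes linear in the model, and each Bellman update becomes convex. Suppose the true denoiser is linear in $d$ known features. From $n$ independent on-policy transitions, the method finds in polynomial time an ordinary SGM within total variation $\tilde O(Hd/\sqrt n)$ of the $\sigma$-smoothed return distribution, where $H$ is the effective horizon. The bound needs no Bellman completeness. It is independent of the state space and the reward dimension, and polylogarithmic in $1/\sigma$. It tolerates misspecification. Given an optimization oracle, the method also has polynomial sample complexity for any finite class of neural networks.

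## 1 Introduction

On-policy temporal-difference learning with linear features finds the value function whenever the features can represent it (Tsitsiklis & Van Roy, 1997). Distributional reinforcement learning (RL) asks for the whole law of the return (Bellemare et al., 2017). For vector-valued rewards, histograms need exponentially many bins, and SGMs (Song et al., 2021) are an attractive replacement. To our knowledge, no counterpart of the Tsitsiklis–Van Roy theorem is known for them.

**Motivation and problem.** Li et al. (2024) identified an obstacle. The Bellman equation is linear in the distribution, whereas an SGM generates a distribution that depends nonlinearly on its network. They proposed to model the density and its gradient instead. Their theory concerns sampling from accurate fields, and does not address whether Bellman updates learn those fields.

Other work trains SGMs on bootstrapped targets anyway. Its guarantees require every target to be fitted well (Wu et al., 2023; Farebrother et al., 2025; Haußmann & Kandemir, 2026). The usual sufficient condition is *Bellman completeness*: the class must contain the Bellman backup of each of its members. Adding a single feature can destroy this property. We therefore ask:

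> If a class of SGMs contains the true return distribution, can that distribution be learned efficiently from one-step transitions?

**Our framework: Killed Bellman Diffusion.** An SGM with denoiser $f$ assigns to a sampling path $Y$ the log-likelihood $\int f\cdot dY-\frac12\int|f|^2dt$. Its only nonlinear term is $|f|^2$. We replace that term by a separate scalar field $g\ge|f|^2$. The resulting model is the same diffusion, killed at rate $(g-|f|^2)/2$. It is easy to simulate, and its log-likelihood is linear in $(f,g)$. We train these models by Bellman updates and discard $g$ at the end.

**Theoretical results.** We answer the question positively for on-policy data.

- Standard training fails. An error confined to about a $2^{-d}$ fraction of the states can spread to all states in $d$ exact updates and stay there (Theorem 2.1).
- With killing, errors accumulate additively for every class of denoisers (Theorem 4.1).
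- For linear features, this gives a polynomial-time algorithm with error $\tilde O(Hd/\sqrt n)$ in every reward dimension (Theorem 4.2). This is our main result.
- For neural networks, polynomially many transitions and oracle calls suffice (Theorem 4.3).

All proofs are in the appendix.

## 2 Nonlinearity of SGMs in MDPs

### 2.1 Modeling Returns with SGMs

Fix a policy in a Markov decision process (MDP). A state $z$, which may be a state–action pair, lies in a standard Borel space. It produces a random reward $r\in\mathbb R^D$ and a next state $z'$. Let $\gamma\in(0,1)$ be the discount factor and $H=1/(1-\gamma)$. We normalize $|r|\le1-\gamma$, so the return $G=\sum_{k\ge0}\gamma^kr_k$ lies in the Euclidean unit ball. Its law from $z$ is $p_z$.

The data are $n$ independent transitions $(z_i,r_i,z_i')$ with $z_i\sim\mu$, where $\mu$ is stationary. Hence $z_i'\sim\mu$ as well. We assume nothing else about the dynamics. In particular, the transitions need not join up into trajectories.

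We write SGMs in stochastic localization form (Eldan, 2013; Montanari, 2023). Fix a final noise level $\sigma\in(0,1]$ and set $\tau=\sigma^{-2}$. Let $P_t(z)$ be the law of the path $(sG+B_s)_{s\le t}$, where $G\sim p_z$ and $B$ is an independent Brownian motion. The *true denoiser* is

$$
m(z,t,y)=\frac{\int x\,e^{x\cdot y-t|x|^2/2}\,p_z(dx)}{\int e^{x\cdot y-t|x|^2/2}\,p_z(dx)}.\tag{1}
$$

The score of the time-$t$ marginal is $m-y/t$.

A *denoiser* is a measurable, nonanticipating field $f(z,t,Y)\in\mathbb R^D$ with $|f|\le1$. Let $Q^f_t(z)$ be the law on $[0,t]$ of

$$
dY_s=f(z,s,Y)\,ds+dW_s,\qquad Y_0=0.\tag{2}
$$

The SGM outputs $Y_\tau/\tau$. By Girsanov's theorem, $Q^f_t(z)$ has density $\exp(\int_0^t f\cdot dY-\frac12\int_0^t|f|^2ds)$ with respect to Wiener measure $\mathbb W_t$.

The density of $P_t(z)$ is the denominator of (1) at $y=Y_t$. Itô's formula applied to its logarithm shows that $P_t=Q^m_t$. So the true denoiser generates $p_z^\sigma:=p_z*\mathcal N(0,\sigma^2I_D)$.

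Define a bijection from paths on $[0,\gamma^2t]$ to paths on $[0,t]$ by

$$
(S_rY)_s=sr+\gamma^{-1}Y_{\gamma^2s}.
$$

It sends $sG'+B_s$ to $s(r+\gamma G')+\gamma^{-1}B_{\gamma^2s}$. Brownian scaling then gives the Bellman equation on paths,

$$
P_t(z)=\mathbb E\big[S_{r\#}P_{\gamma^2t}(z')\,\big|\,z\big],\tag{3}
$$

where $\#$ denotes pushforward.

### 2.2 Failure of Bootstrapped Score Matching

Consider linear denoisers $f_\theta(z,t,y)=\phi(z,t,y)\theta$. Fix a horizon $T$ and a probability measure $\lambda$ on $(0,1]$ that weights the noise levels. Draw a transition, a path $Y'\sim Q_T^{f_\theta}(z')$, and a time $t$ with $t/T\sim\lambda$. There are two natural ways to form a label $X$ and a noisy input $\tilde Y$.

- *Resampled:* $X=r+\gamma f_\theta(z',T,Y'_T)$ and $\tilde Y=tX+\sqrt t\,\xi$, with $\xi$ standard Gaussian.
- *Coupled:* $X=r+\gamma f_\theta(z',\gamma^2t,Y'_{\gamma^2t})$ and $\tilde Y=(S_rY')_t$.

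They are analogues, for returns, of the TD-DD and TD²-DD updates of Farebrother et al. (2025). With infinite data, the update is

$$
\theta^+=\arg\min_{\vartheta}\ \mathbb E\,|f_\vartheta(z,t,\tilde Y)-X|^2.\tag{4}
$$

**Theorem 2.1 (On-Policy Instability).** *Fix $\gamma$, $\lambda$ and either variant. There is $T_0$ with the following property. For every $d\ge2$, there are a $d$-state process with scalar rewards equal to zero, $d$ features with $|\phi|\le1$, and an initial parameter such that:*

1. *the true denoiser is $f_\theta$ with $\theta=0$;*
2. *the initial model is exact except at one state of stationary probability $1/(2^d-1)$;*
3. *after any $k\ge d-1$ updates (4) with horizons at least $T_0$, the generated law has total variation distance at least $0.99$ from $p_z^\sigma$, at every state and for every $\tau\ge T_0$.*

The regression checks the denoiser where the targets lie, while the sampler evaluates it along its own paths. These two regions can differ even though the states are on-policy.

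## 3 Method: Killed Bellman Diffusion

### 3.1 Vector and Scalar Fields

**Definition 3.1 (Field Pairs).** A *field pair* $q=(f,g)$ consists of a denoiser $f$ and a measurable, nonanticipating scalar field $g$ with $|f|^2\le g\le1$. Set

$$
\ell^q_t(z,Y)=\int_0^tf\cdot dY-\frac12\int_0^tg\,ds,\qquad Q^q_t(z)=e^{\ell_t^q(z,\cdot)}\,\mathbb W_t.
$$

We identify a denoiser $f$ with the pair $(f,|f|^2)$.

Write $|Q|$ for the total mass of a measure $Q$.

**Proposition 3.1 (Linearity and Killing).** *Field pairs form a convex set, and $\ell^q_t$ is linear in $q$. Moreover,*

$$
Q^q_t(z)=e^{-\int_0^t\kappa\,ds}\,Q^f_t(z),\qquad\kappa=\tfrac12(g-|f|^2)\ge0.
$$

*In particular, $|Q_t^q(z)|\le1$. If $q$ is a convex combination of denoisers, then $f$ is their mean and $2\kappa$ is their total variance.*

Thus an ensemble follows its average denoiser and is killed where its members disagree. No normalizing constant has to be computed.

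We compare finite measures by the generalized divergence

$$
\mathrm{KL}(Q\|P)=\int\log\frac{dQ}{dP}\,dQ-|Q|+|P|\ \ge0.
$$

### 3.2 A Convex Bellman Loss

Let $\mathcal F$ be a class of denoisers, and let $\mathcal Q$ be its convex hull among field pairs. Fix a horizon $t\le\tau$ and a field pair $q^-$, the *teacher*. Transition $i$ gives the target $\nu_i=S_{r_i\#}Q^{q^-}_{\gamma^2t}(z_i')$. We minimize over $\mathcal Q$ the convex loss

$$
\boxed{\,J(q)=\frac1n\sum_{i=1}^n\Big[\,|Q^q_t(z_i')|-\int\ell^q_t(z_i,\cdot)\,d\nu_i\Big].}\tag{5}
$$

Its derivative at $q$ is the linear functional

$$
L_q(\tilde q)=\frac1n\sum_{i=1}^n\Big[\int\ell^{\tilde q}_t(z_i',\cdot)\,dQ^q_t(z_i')-\int\ell^{\tilde q}_t(z_i,\cdot)\,d\nu_i\Big].\tag{6}
$$

We measure optimization error by $\mathrm{Gap}(q)=L_q(q)-\inf_{f\in\mathcal F}L_q(f)$.

**Proposition 3.2 (Errors Are Not Amplified).** *Suppose $m\in\mathcal F$, and replace the average in (6) by its expectation. For all field pairs $q$ and $q^-$,*

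$$
\mathbb E_\mu\mathrm{KL}(Q^q_t\|P_t)\le\mathbb E_\mu\mathrm{KL}(Q^{q^-}_{\gamma^2t}\|P_{\gamma^2t})+\mathrm{Gap}(q).
$$

This holds however badly $\mathcal Q$ fits the target, and it rules out the behavior in Theorem 2.1.

**Evaluating the mass at next states.** The first term of (5) uses $z_i'$ rather than $z_i$. This makes no difference in expectation, but it matters for finite samples. It lets us propagate the divergence at the observed points $z_i'$, which is where the following update uses the model. We never need to compare an empirical divergence with its population value. This is why the sample complexity for linear features is polylogarithmic in $1/\sigma$.

### 3.3 Summary of Training and Sampling Algorithms

To estimate (6), draw $i$ uniformly. From $z_i'$, simulate (2) with the vector field of $q$ up to time $t$, and with that of $q^-$ up to time $\gamma^2t$. Call the paths $Y,Y'$ and their survival weights $\omega,\omega'$. Each weight has the form $e^{-\int\kappa}$. Then

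$$
\omega\,\ell^f_t(z_i',Y)-\omega'\,\ell^f_t(z_i,S_{r_i}Y')\tag{7}
$$

is unbiased for $L_q(f)$. Let $\hat L_q(f)$ be the average of $N$ independent copies. These simulations use no new transitions.

On a time grid, $-\ell^f_t$ is a squared denoising loss plus a term free of $f$. Minimizing $\hat L_q$ therefore means minimizing the denoising loss on target paths minus the denoising loss on the model's own paths.

> **Algorithm 1 (Training).** The inputs are the transitions, $f_{\rm init}\in\mathcal F$, integers $K,N\ge1$, and $\eta\in(0,1]$. Set
> $$\alpha=\frac{\eta}{100\tau^2},\qquad M=\Big\lceil\frac1\alpha\log\frac{24\tau}{\eta}\Big\rceil,\qquad t_j=\gamma^{2j}\tau,\qquad q_K=f_{\rm init}.$$
> For $j=K-1,\dots,0$, with horizon $t_j$ and teacher $q_{j+1}$:
>
> 1. Set $q=f_{\rm init}$ and draw $k$ uniformly from $\{M,\dots,2M-1\}$.
> 2. Repeat $k$ times: form $\hat L_q$ from fresh simulations, find $f\in\mathcal F$ minimizing it to within $\eta/16$, and set $q\leftarrow(1-\alpha)q+\alpha(f,|f|^2)$.
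> 3. Set $q_j=q$.
>
> Return the vector field $\hat f$ of $q_0$.

> **Algorithm 2 (Sampling).** Run (2) with $\hat f$, without killing, and return $Y_\tau/\tau$. Denote its law by $\hat p_z$.

Step 2 is the Frank–Wolfe method, and its analysis follows Jaggi (2013).

**Proposition 3.3 (Optimization).** *Suppose $N$ is large enough that $\mathbb E\sup_{f\in\mathcal F}|\hat L_q(f)-L_q(f)|\le\eta/32$ for all data, teachers and $q\in\mathcal Q$. Then $\mathbb E\,\mathrm{Gap}(q_j)\le\eta$ for every $j<K$.*

## 4 Main Theory

Below, $C$ denotes an absolute constant and $\tilde O$ hides logarithmic factors. We study

$$
\mathrm{Err}=\mathbb E\,\mathbb E_{z\sim\mu}\,\mathrm{TV}^2(\hat p_z,p_z^\sigma),
$$

where the outer expectation covers the data and the algorithm's randomness.

### 4.1 Error Analysis of the Bellman Recursion

**Definition 4.1 (Approximation Error).** Let $\rho(x)=\min(x^2,|x|)$. A denoiser $f^*$ is *$\varepsilon_{\rm app}$-accurate* if, for every $t\le\tau$,

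$$
\mathbb E_{z\sim\mu}\int\exp\Big(\rho\big(\ell^{f^*}_t-\ell^m_t\big)\big/\varepsilon_{\rm app}^2\Big)\,dP_t(z)\le2.
$$

The condition involves one denoiser and the true path law. It does not involve bootstrapped targets. If $f^*=m$, it holds for every $\varepsilon_{\rm app}>0$.

**Theorem 4.1 (Oracle Inequality).** *Suppose $\mathcal F$ contains an $\varepsilon_{\rm app}$-accurate denoiser. Let $\mathcal G$ be a fixed finite set of field pairs, and let $q_K$ be a denoiser. Let $q_{K-1},\dots,q_0\in\mathcal G$ depend arbitrarily on the data and on independent randomness. Suppose $\mathbb E\,\mathrm{Gap}(q_j)\le\eta$ for each $j<K$, with horizon $t_j$ and teacher $q_{j+1}$. Then the vector field of $q_0$ satisfies*

$$
\mathrm{Err}\le C\Big(\frac{K^2\log|\mathcal G|}{n}+K\varepsilon_{\rm app}^2+K\eta+\gamma^{2K}\tau\Big).
$$

With $K=\tilde O(H)$, the approximation error enters the total variation distance with a factor $\tilde O(\sqrt H)$. Up to logarithms, this is the factor $(1-\gamma^2)^{-1/2}$ familiar from linear value estimation.

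### 4.2 Polynomial-Time Learning with Linear Features

**Theorem 4.2 (Main Theorem).** *Let $\phi(z,t,y)\in\mathbb R^{D\times d}$ be known features with $\|\phi\|_{\rm op}\le1$. Suppose that some $|\theta^*|\le1$ satisfies*

$$
|\phi(z,t,y)\theta^*-m(z,t,y)|\le\zeta\qquad\text{for all }z,\ y\text{ and }t\le\tau.
$$

*Let $n\ge3$ and $K=\lceil H\log(n\tau)\rceil$. Algorithm 1, with the time grid and parameter rounding of Appendix C.2, runs in expected time polynomial in $n,d,D,H$ and $1/\sigma$. It returns a single weight vector $\hat\theta$ whose Euler sampler satisfies*

$$
\mathrm{Err}\le C\Big(\frac{K^2d^2\log(nd\tau)}{n}+K\tau\zeta^2\Big).
$$

Time counts operations on real numbers, random draws and feature evaluations. The error bound includes discretization and optimization. It involves neither a mixing time nor an eigenvalue of a feature covariance matrix.

The quantity $\tau\zeta^2$ is, up to a constant, the usual Girsanov bound for $\theta^*$ itself. The unit bounds are a normalization. If returns and weights are bounded by $R\ge1$, rescaling replaces $\tau$ by $R^2\tau$ and leaves $\tau\zeta^2$ unchanged.

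**Corollary 4.1 (Unsmoothed Returns).** *Take $\sigma=(nD)^{-1/2}$, suppose $\zeta=0$, and let $\Pi$ be the projection onto the unit ball. Then the Wasserstein-1 error satisfies*

$$
\mathbb E\,\mathbb E_{z\sim\mu}W_1(\Pi_\#\hat p_z,p_z)\le\frac{C\,Hd\,\log^{3/2}(ndD)}{\sqrt n}.
$$

*No estimator has a better exponent of $n$ under these assumptions.*

### 4.3 Neural Network Approximations

Now let $\mathcal F$ be any finite class, such as finite-precision networks with outputs clipped to the unit ball. Then $\log|\mathcal F|$ is at most the number of bits in the weights. We treat the minimization in Step 2 as an oracle.

**Theorem 4.3 (General Classes).** *Suppose $\mathcal F$ contains an $\varepsilon_{\rm app}$-accurate denoiser, and let $\varepsilon\in(0,1/2]$. Take $K=\lceil H\log(\tau/\varepsilon^2)\rceil$, $\eta=\varepsilon^2/K$ and $N=\lceil C\tau^2\eta^{-2}\log(2|\mathcal F|)\rceil$. Algorithm 1 makes $\tilde O(H^2\tau^2/\varepsilon^2)$ oracle calls, and*

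$$
n=\tilde O\big(H^3\tau^2\varepsilon^{-4}\big)\cdot\log(2|\mathcal F|)
$$

*transitions suffice for $\mathrm{Err}\le C(\varepsilon^2+K\varepsilon_{\rm app}^2)$.*

The output is an ordinary SGM whose denoiser is a weighted average of networks in $\mathcal F$.

## 5 Related Work

**Deep generative models in MDPs.** Wu et al. (2023) analyze iterated maximum likelihood and implement it with diffusion models. Their rates allow off-policy data but assume Bellman completeness. Farebrother et al. (2025) prove convergence of temporal-difference flows when each loss is minimized over all vector fields. Xu et al. (2026) prove convergence of a flow update from a restricted family of initial fields.

Haußmann & Kandemir (2026) give the fixed-noise-level form of (3), and bound the final error by the fitting errors against bootstrapped targets. Theorem 2.1 shows that realizability does not make bootstrapped score matching accurate. Theorem 4.1 does not need the targets to be fitted.

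**Distributional RL without completeness.** Bellemare et al. (2019) and Peng et al. (2025) treat scalar returns with histograms that are linear in the features. Wiltzer et al. (2024) treat vector rewards with tabular states. Hong et al. (2024) minimize a Bellman residual in energy distance. None of these gives a polynomial-time method for SGMs.

**Sources of the technique.** The closest argument is that of van der Laan & Kallus (2026). They estimate occupancy ratios without completeness by combining data processing with KL projection onto an exponential class. The underlying inequality for log-convex families is classical (Csiszár & Matúš, 2003), and Proposition 3.2 uses the same principle. It does not apply directly to SGMs, which are in general not log-convex even with linear features.

Feynman–Kac weights for geometric averages of diffusion models have been used at sampling time (Skreta et al., 2025). Kolter (2011) stabilizes off-policy value estimation by reweighting under a semidefinite constraint. Our exponential-moment argument is in the style of Zhang (2006). The new ingredients are the use of killing to make the Bellman update convex, the next-state loss (5) with its analysis, and the recovery of an ordinary SGM at the end.

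## 6 Conclusion

The nonlinearity identified by Li et al. (2024) can break bootstrapped score matching, but linearity of the density is not needed to repair it. Linearity of the path log-likelihood suffices, and one extra scalar field provides it. On-policy data and realizability are then enough to learn linear-feature SGMs in polynomial time.

Our results concern policy evaluation with stationary data, and we report no experiments. The running time has a large polynomial degree, and we do not claim optimal dependence on $d$ or $H$. Definition 4.1 is stronger than a mean-squared score error bound. The oracle in Theorem 4.3 minimizes a difference of squared losses, which may be computationally hard for neural networks.

# Appendix

## A Proof of Theorem 2.1

**The instance.** The states are $1,\dots,d$. The chain moves up with probability $2/3$ and down with probability $1/3$, staying put when the move is unavailable. Its stationary law is $\mu(z)=2^{z-1}/(2^d-1)$. All rewards vanish, so $m=0$.

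Let $c=(1-\gamma)/8$ and $I=[\frac12-c,\frac12+c]$. Since $\gamma(\frac12+c)<\frac12-2c$, there is a Lipschitz function $F:\mathbb R\to[0,1]$ with

$$
F(x)=2x\ \text{ on }[0,\gamma(\tfrac12+c)],\qquad F(x)=1\ \text{ on }[\tfrac12-2c,\infty).
$$

Let $\beta\le\min(c,1/200)$ be a small positive constant depending only on $\gamma$. Since $W_s/s\to0$ almost surely, we can choose $t_*$ so that the event

$$
E=\{|W_s|\le\beta s\text{ for all }s\ge\gamma^2t_*\}
$$

has probability at least $1-\beta$, and so that $\Pr(|\xi|>\beta\sqrt{t_*})\le\beta$. Choose $T_0\ge t_*$ with $\lambda((0,t_*/T_0])\le\beta$. Define

$$
f_\theta(z,t,y)=\theta_z\,\varphi(t,y),\qquad
\varphi(t,y)=\begin{cases}1,&t\le t_*,\\F(y/t),&t>t_*,\end{cases}
$$

and start from $\theta=(\frac12,0,\dots,0)$. Claims 1 and 2 are immediate.

**One update.** Suppose every coordinate of $\theta$ lies in $I\cup\{0\}$. The drift is Lipschitz in $y$, so (2) has a pathwise unique solution. On $E$, the solution from $z'$ is $Y'_s=\theta_{z'}s+W_s$. This is clear if $\theta_{z'}=0$. If $\theta_{z'}\in I$, this path has $Y_s'/s\ge\frac12-2c$ for $s>t_*$, so $\varphi=1$ along it.

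Condition on $(z,z')$. In either variant, with probability at least $1-3\beta$,

$$
t>t_*,\qquad X=\gamma\theta_{z'},\qquad|\tilde Y/t-\gamma\theta_{z'}|\le\beta.
$$

On this event $\varphi(t,\tilde Y)=2\gamma\theta_{z'}+O(\beta)$. Both $X$ and $\varphi$ always lie in $[0,1]$. The regression (4) separates over states, so

$$
\theta_z^+=\frac{\mathbb E[\varphi(t,\tilde Y) X\mid z]}{\mathbb E[\varphi(t,\tilde Y)^2\mid z]}
=\frac{2\gamma^2\,\mathbb E[\theta_{z'}^2\mid z]+O(\beta)}{4\gamma^2\,\mathbb E[\theta_{z'}^2\mid z]+O(\beta)}.
$$

The implied constants depend only on $\gamma$.

If some successor of $z$ has its coordinate in $I$, then $\mathbb E[\theta_{z'}^2\mid z]\ge\frac13(\frac38)^2$. Hence $\theta_z^+\in I$ for small enough $\beta$. Otherwise $X=0$ and $\tilde Y\sim\mathcal N(0,t)$ given $t$. The denominator is then positive and $\theta_z^+=0$.

**Iteration.** State 1 is its own successor, and $z-1$ is a successor of each $z>1$. After $k$ updates, coordinates $1,\dots,\min(k+1,d)$ therefore lie in $I$ and the others vanish.

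Let $\theta_z\in I$ and $\tau\ge T_0$. On $E$, the generated sample is at least $\frac12-2c>\frac14$. A sample from $p_z^\sigma$ has the law of $W_\tau/\tau$, which is below $\frac18$ on $E$. The total variation distance is thus at least $1-2\beta\ge0.99$. ∎

## B Prerequisites and Proofs for Sec. 3

### B.1 Prerequisites

All path measures below are equivalent to Wiener measure. We fix jointly measurable versions of the stochastic integrals.

Define $\chi(x)=x-1$ for $0\le x\le1$ and $\chi(x)=\log x$ for $x>1$. Then $\chi(x)\le x-1$.

**Lemma B.1.** *Let $P$ be a probability measure, and let $Q=e^hP$ have $|Q|\le1$ and $\mathrm{KL}(Q\|P)<\infty$. Set $\mathcal E(Q\|P)=\int(1-e^h)_+^2\,dP$.*

*(a) We have $(1-|Q|)^2\le\mathcal E(Q\|P)\le\min\{1,2\,\mathrm{KL}(Q\|P)\}$. Also, $\mathrm{TV}^2(Q',P)\le\mathcal E(Q\|P)$ for every probability measure $Q'\ge Q$.*

*(b) For every $\psi\in L^1(Q)$,*

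$$
\int\psi\,dQ\le\mathrm{KL}(Q\|P)+\chi\Big(\int e^\psi dP\Big).
$$

*Proof.* (a) Both $1-|Q|$ and $\mathrm{TV}(Q',P)$ are at most $\int(1-e^h)_+dP\le\sqrt{\mathcal E}$. The bound by the divergence follows from $x\log x-x+1\ge\frac12(1-x)_+^2$.

(b) Let $b=|Q|$ and $X=\int e^\psi dP$. Jensen's inequality gives $\int(\psi-h)\,dQ\le b\log(X/b)$. Also $\int h\,dQ=\mathrm{KL}(Q\|P)+b-1$. Over $b\in(0,1]$, the function $b-1+b\log(X/b)$ is largest at $b=\min(X,1)$, where it equals $\chi(X)$. ∎

### B.2 Proof of Proposition 3.1 and a Moment Bound

The constraint $|f|^2\le g\le1$ is convex, and $\ell^q_t$ is linear by definition. Also $\ell^q_t=\ell^f_t-\int_0^t\kappa\,ds$. If $q=\sum_k\pi_k(f_k,|f_k|^2)$, then $g-|f|^2=\sum_k\pi_k|f_k-f|^2$. ∎

**Lemma B.2.** *Let $t\le\tau$, and let $\nu$ be $Q_t^q(z)$ or $S_{r\#}Q^q_{\gamma^2t}(z)$. Then $\nu$ is bounded above by the law of a process $dY=b\,ds+dW$ with $|b|\le1$. For every field pair $\tilde q$ and state $\tilde z$,*

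$$
\int\ell_t^{\tilde q}(\tilde z,\cdot)^2\,d\nu\le(5\tau/2)^2.
$$

*Proof.* Removing the killing increases the measure. Under $Q^f$, the path $Y$ has drift $f$, and $S_rY$ has drift $r+\gamma f$. Both have norm at most 1.

Under such a law, $\ell^{\tilde q}_t=\int\tilde f\cdot dW+\int(\tilde f\cdot b-\tilde g/2)\,ds$. The martingale has quadratic variation at most $\tau$, and the other term is at most $3\tau/2$ in absolute value. Finally, $\sqrt\tau\le\tau$. ∎

In particular, $\mathrm{KL}(Q_t^q(z)\|P_t(z))\le5\tau+1$ for every field pair, so all divergences below are finite.

### B.3 Proof of Proposition 3.2

Let $h=\ell^q_t-\ell^m_t$, so that $Q^q_t=e^hP_t$. For a transition, let $\nu$ be its target and $\bar P=S_{r\#}P_{\gamma^2t}(z')$. Since $S_r$ is a bijection, Lemma B.1(b) gives

$$
\int h(z,\cdot)\,d\nu\le\mathrm{KL}\big(Q^{q^-}_{\gamma^2t}(z')\,\big\|\,P_{\gamma^2t}(z')\big)+\int e^{h(z,\cdot)}d\bar P-1.
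$$

By (3), the last integral has expectation $\mathbb E_\mu|Q^q_t|$. On the other hand, $\int h\,dQ^q_t=\mathrm{KL}(Q^q_t\|P_t)+|Q^q_t|-1$. Substitute both into $L_q(q)-L_q(m)\le\mathrm{Gap}(q)$. The masses cancel because $z$ and $z'$ both have law $\mu$. ∎

### B.4 Proof of Proposition 3.3

Condition on the data and the teacher. Let $q_s=(1-s)q+s\tilde q$ for $s\in[0,1]$. The log-likelihoods have all exponential moments under $\mathbb W_t$, so we may differentiate under the integral. The derivative of $J(q_s)$ at $0$ is $L_q(\tilde q)-L_q(q)$. By Lemma B.2,

$$
0\le\frac{d^2}{ds^2}J(q_s)=\frac1n\sum_i\int(\ell_t^{\tilde q}-\ell_t^q)^2\,dQ_t^{q_s}(z_i')\le25\tau^2.
$$

Let $q^{(k)}$ be the $k$-th iterate and $e_k=J(q^{(k)})-\inf_{\mathcal Q}J$. Lemma B.2 gives $e_0\le1+5\tau\le6\tau$. Convexity gives $e_k\le\mathrm{Gap}(q^{(k)})$.

The denoiser chosen in Step 2 minimizes $L_{q^{(k)}}$ up to an expected error of $\eta/16+2\eta/32=\eta/8$. Also $\frac{25}2\alpha\tau^2=\eta/8$. Taylor's theorem therefore gives

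$$
\mathbb Ee_{k+1}\le\mathbb Ee_k-\alpha\,\mathbb E\,\mathrm{Gap}(q^{(k)})+\alpha\eta/4.\tag{8}
$$

It follows that $\mathbb Ee_M\le6\tau(1-\alpha)^M+\eta/4\le\eta/2$. Summing (8) over $M\le k<2M$ and using $\alpha M\ge1$,

$$
\frac1M\sum_{k=M}^{2M-1}\mathbb E\,\mathrm{Gap}(q^{(k)})\le\frac{\eta}{2\alpha M}+\frac\eta4\le\eta.\qquad∎
$$

## C Proofs for Sec. 4

### C.1 Proof of Theorem 4.1

We may assume $\varepsilon_{\rm app}^2\le1/(16K)$, since otherwise the bound is trivial. Let $f^*$ be the accurate denoiser and put $s=1/(64K)$.

Fix a level $j<K$ and omit the subscript $t_j$. Let $u=\ell^{f^*}-\ell^m$, and let $v$ be $u$ clipped to $[-1,1]$. Then $v^2\le\rho(u)$ and $|u-v|\le\rho(u)$.

For a field pair $q$, write $Q=Q^q$ and $h=\ell^q-\ell^m$. Define the following functions of the state:

$$
k=\mathrm{KL}(Q\|P),\qquad a=\int\rho(u)\,dQ,\qquad\delta=1-\int e^{-v}dQ,\qquad V=2\,\mathcal E(Q\|P)+8\int v^2dQ.
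$$

We have $\delta=(1-|Q|)+\int(1-e^{-v})\,dQ$ and $|1-e^{-v}|\le2|v|$. Lemma B.1(a) gives

$$
\delta\le1,\qquad\delta^2\le V\le10,\qquad V\le4k+8a.\tag{9}
$$

For a transition $(z,r,z')$, define

$$
\bar P=S_{r\#}P_{t_{j+1}}(z'),\qquad X=\int e^{(h-v)(z,\cdot)}d\bar P,\qquad Z=\chi(X)+\delta(z')-4sV(z').
$$

These quantities do not depend on the teacher.

**Step 1: an exponential moment.** We show that $\mathbb Ee^{sZ/2}\le1$ for each fixed $q$.

By (3), $\mathbb E[X\mid z]=1-\delta(z)$. With $c=\min(e^h,1)$, we have $1-e^{h-v}\le1-ce^{-v}\le(1-c)+cv$. Hence

$$
(1-e^{h-v})_+^2\le2(1-e^h)_+^2+2e^hv^2.
$$

Jensen's inequality and (3) now give $\mathbb E[(1-X)_+^2\mid z]\le V(z)$.

For $x\ge0$ we have $e^{s\chi(x)}\le1+s(x-1)+\frac{s^2}2(1-x)_+^2$. This follows from concavity of $x^s$ when $x\ge1$, and from Taylor's theorem when $x\le1$. Therefore

$$
\mathbb Ee^{s\chi(X)}\le\exp\big(-s\,\mathbb E_\mu\delta+\tfrac{s^2}2\,\mathbb E_\mu V\big).\tag{10}
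$$

Next let $y=s\delta(z')-4s^2V(z')$. By (9), $y\le1$ and

$$
y^2\le(2+320s^2)\,s^2V(z')\le3s^2V(z').
$$

Since $e^y\le1+y+y^2$ for $y\le1$, and $z'\sim\mu$,

$$
\mathbb Ee^y\le\exp\big(s\,\mathbb E_\mu\delta-s^2\,\mathbb E_\mu V\big).\tag{11}
$$

The claim follows from (10), (11) and Cauchy–Schwarz.

Let $\Xi=\max_{q\in\mathcal G}\frac1n\sum_iZ_i$. Independence gives $\mathbb Ee^{sn\Xi/2}\le|\mathcal G|$, so

$$
\mathbb E\,\Xi\le\frac{2\log|\mathcal G|}{sn}.\tag{12}
$$

**Step 2: a recursion at the observed states.** Now take $q=q_j$. Let $\hat k_j$ and $\hat a$ be the averages of $k$ and $a$ over $z_1',\dots,z_n'$. Define $\hat k_K$ in the same way, and let

$$
\hat b=\frac1n\sum_i\int\rho(u(z_i,\cdot))\,d\nu_i.
$$

Using $1-v\ge e^{-v}-v^2$, at each state we have

$$
\int(h-u)\,dQ\ge k-1+\int(1-v)\,dQ-a\ge k-\delta-2a.
$$

Because $S_{r_i}$ is a bijection, the average of $\mathrm{KL}(\nu_i\|\bar P_i)$ is exactly $\hat k_{j+1}$. Lemma B.1(b), applied with $\psi=(h-v)(z_i,\cdot)$, gives

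$$
\frac1n\sum_i\int(h-u)(z_i,\cdot)\,d\nu_i\le\hat k_{j+1}+\frac1n\sum_i\chi(X_i)+\hat b.
$$

Now $h-u=\ell^{q}-\ell^{f^*}$ and $L_q(q)-L_q(f^*)\le\mathrm{Gap}(q)$. Combining the last two displays,

$$
\hat k_j\le\hat k_{j+1}+\mathrm{Gap}(q_j)+\frac1n\sum_i\big[\chi(X_i)+\delta(z_i')\big]+2\hat a+\hat b.
$$

By (9), the average of the bracket is at most $\Xi+16s\hat k_j+32s\hat a$. Since $32s\le1$,

$$
(1-16s)\,\hat k_j\le\hat k_{j+1}+\mathrm{Gap}(q_j)+\Xi+3\hat a+\hat b.\tag{13}
$$

**Step 3: approximation error.** Let $A_j=\mathbb E\hat k_j$. Lemma B.1(b) with $\psi=\rho(u)/\varepsilon_{\rm app}^2$ gives

$$
a\le\varepsilon_{\rm app}^2\Big(k+\int e^{\rho(u)/\varepsilon_{\rm app}^2}dP-1\Big).
$$

The integral does not depend on $q_j$, and its mean under $\mu$ is at most 2. Thus $\mathbb E\hat a\le\varepsilon_{\rm app}^2(A_j+1)$. The same argument for $\nu_i$ and $\bar P_i$, together with (3), gives $\mathbb E\hat b\le\varepsilon_{\rm app}^2(A_{j+1}+1)$.

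Take expectations in (13). Using (12) and $16s+3\varepsilon_{\rm app}^2\le1/(2K)$,

$$
\Big(1-\frac1{2K}\Big)A_j\le(1+\varepsilon_{\rm app}^2)A_{j+1}+\eta+\frac{128K\log|\mathcal G|}n+4\varepsilon_{\rm app}^2.
$$

We have $(1-\frac1{2K})^{-K}(1+\varepsilon_{\rm app}^2)^K\le2e^{1/16}<3$. Since $q_K$ is a denoiser and differs from $m$ by at most 2, Girsanov's formula gives $A_K\le2t_K$. Iterating,

$$
A_0\le3\Big(2\gamma^{2K}\tau+K\eta+\frac{128K^2\log|\mathcal G|}n+4K\varepsilon_{\rm app}^2\Big).\tag{14}
$$

**Step 4: unseen states and removal of killing.** Write $\mathcal E_q(z)=\mathcal E(Q^q_\tau(z)\|P_\tau(z))\in[0,1]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, each fixed $q$ satisfies

$$
\mathbb E\exp\Big(\frac n2\,\mathbb E_\mu\mathcal E_q-\sum_i\mathcal E_q(z_i')\Big)\le1.
$$

Maximize over $\mathcal G$ as in (12), and use $\mathcal E\le2\,\mathrm{KL}$. This gives

$$
\mathbb E\,\mathbb E_\mu\mathcal E_{q_0}\le4A_0+\frac{2\log|\mathcal G|}n.
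$$

The probability measure $Q^{\hat f}_\tau(z)$ is at least $Q^{q_0}_\tau(z)$. By Lemma B.1(a),

$$
\mathrm{TV}^2\big(Q^{\hat f}_\tau(z),P_\tau(z)\big)\le\mathcal E_{q_0}(z).
$$

Passing from the path to $Y_\tau/\tau$ cannot increase total variation. The theorem now follows from (14). ∎

### C.2 Proof of Theorem 4.2

Set $\eta=1/n$. Use the time step $\Delta=1/(100D^2n^3\tau^2)$, and write $\underline t=\lfloor t/\Delta\rfloor\Delta$. Let

$$
\Phi(z,t,Y)=\phi(z,\underline t,Y_{\underline t}),\qquad\mathcal F=\{\Phi\theta:|\theta|\le1\},\qquad f_{\rm init}=0.
$$

For these denoisers, (2) is exactly the Euler scheme.

**Step 1: a finite-dimensional description.** Every element of $\mathcal Q$ has the form $(\Phi\theta,\operatorname{tr}(\Phi\Theta\Phi^\top))$, where $w=(\theta,\Theta)$ lies in

$$
\mathcal W=\{(\theta,\Theta):\Theta\succeq\theta\theta^\top,\ \operatorname{tr}\Theta\le1\}.
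$$

This set is convex, and each of its points defines a field pair. With the Frobenius norm on matrices, $|w|\le\sqrt2$ on $\mathcal W$. Moreover,

$$
\ell^w_t=\langle w,\Psi\rangle,\qquad\Psi=\Big(\int_0^t\Phi^\top dY,\ -\frac12\int_0^t\Phi^\top\Phi\,ds\Big).
$$

For any measure $\nu$ as in Lemma B.2, the Itô isometry gives

$$
\int|\Psi|^2d\nu\le2d\tau+2\tau^2+d\tau^2/4\le5d\tau^2.\tag{15}
$$

**Step 2: computation.** By (15) and $\omega,\omega'\le1$, the estimate (7) is the inner product of $(\theta,\theta\theta^\top)$ with a random vector of second moment at most $20d\tau^2$. Hence

$$
\mathbb E\sup_{f\in\mathcal F}|\hat L_q(f)-L_q(f)|\le\sqrt{40d\tau^2/N}.
$$

So $N=\lceil Cd\tau^2n^2\rceil$ meets the condition of Proposition 3.3.

Each copy of (7) depends on the two paths at $O(\tau/\Delta)$ known times. The drifts are constant on grid cells, so these values can be sampled exactly.

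The function $\theta\mapsto\hat L_q(\Phi\theta)$ is quadratic. A quadratic function, convex or not, can be minimized over the unit ball to additive error $\eta/16$ in time polynomial in $d$, $1/\eta$ and the size of its coefficients. This is the trust-region subproblem (Ye, 1992). The algorithm stores only $w$ and solves at most $2KM$ such problems.

**Step 3: rounding.** At the end of each level, write $\Theta=UU^\top$, where $U=[\theta,\ U_1]$ and $U_1$ is a Cholesky factor of $\Theta-\theta\theta^\top$. Then $\|U\|_F\le1$. Round each entry of $U$ toward zero to a multiple of $\beta=\eta/(120d^2\tau^2)$. Define $q_j$ from the first column of the rounded matrix $\tilde U$ and from $\tilde U\tilde U^\top$.

The rounded point lies in $\mathcal W$. Since $\|U-\tilde U\|_F\le2d\beta$, it is within $6d\beta$ of $w$.

By (15), $\|\nabla^2J\|\le5d\tau^2$ and $|\nabla J|\le2\sqrt{5d}\,\tau$ on $\mathcal W$. Therefore

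$$
\mathrm{Gap}(w)=\sup_{|\vartheta|\le1}\big\langle\nabla J(w),\,w-(\vartheta,\vartheta\vartheta^\top)\big\rangle
$$

is $20d\tau^2$-Lipschitz. Rounding changes it by at most $\eta$. Thus $\mathbb E\,\mathrm{Gap}(q_j)\le2/n$, and every $q_j$ lies in a fixed set $\mathcal G$ with

$$
\log|\mathcal G|\le d(d+1)\log(3/\beta)\le Cd^2\log(nd\tau).
$$

**Step 4: approximation and discretization.** Let $f^*=\Phi\theta^*$ and $a^2=2\tau\zeta^2+18/n$. If $a>1$, the theorem is trivial. Otherwise we show that $f^*$ is accurate with $\varepsilon_{\rm app}^2=32a^2$.

Differentiating (1) gives $\nabla_ym=\mathrm{Cov}(G)$ and $\partial_tm=-\frac12\mathrm{Cov}(G,|G|^2)$, under the tilted law in (1). Both have norm at most 1. Along a true path $Y_t=tG+B_t$, it follows that

$$
|f^*-m|\le\zeta+2\Delta+|B_t-B_{\underline t}|.
$$

Let $x=(n\tau)^{-1/2}\ge\Delta$. Apply the Brownian maximal inequality to each coordinate and grid cell:

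$$
\Pr\Big(\sup_{t\le\tau}|B_t-B_{\underline t}|>x\Big)\le\frac{4D\tau}\Delta e^{-x^2/(2D\Delta)}=400(Dn\tau)^3e^{-50Dn^2\tau}\le\tfrac13e^{-n^2\tau}.
$$

Since $\tau(\zeta+3x)^2\le a^2$, the event $E=\{\int_0^\tau|f^*-m|^2dt\le a^2\}$ satisfies $\Pr(E^c)\le\frac13e^{-n^2\tau}$.

Under $P_\tau(z)$, the process $W=Y-\int m\,ds$ is a Brownian motion, and

$$
u_t:=\ell_t^{f^*}-\ell^m_t=\mathcal M_t-\tfrac12\langle\mathcal M\rangle_t,\qquad\mathcal M_t=\int_0^t(f^*-m)\cdot dW.
$$

Put $b=1/(32a^2)$, so that $b\le n/576$. Let $\mathcal M'$ be $\mathcal M$ stopped when its quadratic variation reaches $a^2$. It is sub-Gaussian with variance proxy $a^2$, so $\mathbb Ee^{(\mathcal M'_t)^2/(4a^2)}\le\sqrt2$. On $E$ we have $\rho(u_t)\le2(\mathcal M'_t)^2+a^2/2$. By Jensen's inequality,

$$
\mathbb E[e^{b\rho(u_t)};E]\le2^{1/8}e^{1/64}<1.11.
$$

Everywhere, $\langle\mathcal M\rangle_t\le4\tau$ and $\rho(u_t)\le|\mathcal M_t|+2\tau$. Thus

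$$
\mathbb Ee^{2b\rho(u_t)}\le2e^{8b^2\tau+4b\tau}\le2e^{n^2\tau}.
$$

Cauchy–Schwarz gives $\mathbb E[e^{b\rho(u_t)};E^c]\le\sqrt{2/3}<0.82$. The two contributions sum to less than 2, as Definition 4.1 requires.

**Conclusion.** Apply Theorem 4.1 with gap $2/n$, the set $\mathcal G$ from Step 3, $\varepsilon_{\rm app}^2=64\tau\zeta^2+576/n$, and $\gamma^{2K}\tau\le1/n$. ∎

### C.3 Proof of Corollary 4.1

The map $\Pi$ is 1-Lipschitz and fixes the unit ball, which has diameter 2. Hence

$$
W_1(\Pi_\#\hat p_z,p_z)\le2\,\mathrm{TV}(\hat p_z,p_z^\sigma)+\sigma\sqrt D.
$$

Theorem 4.2 with $\tau=nD$ and Jensen's inequality give the upper bound.

For the exponent, take one state and rewards in $\{0,(1-\gamma)/2\}$. Let the larger reward have probability $\frac12\pm\frac1{10\sqrt n}$. Use the two true denoisers as the two features, so that both processes satisfy the assumptions with $\zeta=0$. Their mean returns differ by $1/(10\sqrt n)$, so their return laws are at least that far apart in $W_1$. By Pinsker's inequality, the two laws of the data are within total variation $1/2$. Le Cam's two-point argument gives an error of order at least $n^{-1/2}$. ∎

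### C.4 Proof of Theorem 4.3

By the proof of Lemma B.2, the estimate (7) is bounded in absolute value by $|\mathcal M|+|\mathcal M'|+3\tau$, where $\mathcal M$ and $\mathcal M'$ are terminal values of continuous martingales with quadratic variation at most $\tau$. It is therefore sub-Gaussian with parameter $C\tau$. The maximal inequality for sub-Gaussian averages gives

$$
\mathbb E\sup_{f\in\mathcal F}|\hat L_q(f)-L_q(f)|\le C\tau\sqrt{\log(2|\mathcal F|)/N}.
$$

So Proposition 3.3 applies with the stated $N$.

Each $q_j$ is determined by a sequence of fewer than $2M$ elements of $\mathcal F$. It thus lies in a fixed set $\mathcal G$ with $\log|\mathcal G|\le2M\log(2|\mathcal F|)$, where $M=\tilde O(H\tau^2/\varepsilon^2)$.

We have $K\eta=\varepsilon^2$ and $\gamma^{2K}\tau\le\varepsilon^2$. Theorem 4.1 gives the claimed error once $n\ge2K^2M\varepsilon^{-2}\log(2|\mathcal F|)$. The number of oracle calls is at most $2KM$. ∎
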